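# Tight bounds for generating bin cardinalities with nearly uniform bins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devroye and Los showed that when $m\in[n,n\log n]$ balls are thrown uniformly into $n$ bins, the number of bins of each load can be generated in expected time $O(K)$, where $K$ is the order of the maximum load. We determine how much non-uniformity this bound tolerates. Suppose that the bin probabilities are given in an array, without preprocessing, and lie within $(1\pm\varepsilon)/n$ for a known $\varepsilon\le1$. For the same range of $m$, the optimal expected time on worst-case inputs in the real RAM model is
$$\Theta\big(K+\min\{n,\ \varepsilon^4m^2/n\}\big).$$
Our algorithm is exact, while the lower bound holds even with total variation error $0.99$. In particular, polylogarithmic time is possible if and only if $\varepsilon\le n^{-1/4}\operatorname{polylog}(n)$.

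We also show that, for the same range of $m$, simulating a Two-Sample process with a black-box decision function takes $\Theta(K^2)$ expected evaluations of that function in the worst case.

*Keywords:* Random variate generation, Balls-into-bins, Hashing, Lower bounds, Sublinear algorithms

## 1. Introduction

Throw $m$ balls independently into $n$ bins, each ball choosing bin $i$ with probability $p_i$, and let $N_i$ be the load of bin $i$. The *bin cardinalities* are the numbers
$$X_j=|\{i:N_i=j\}|,$$
listed from $j=0$ up to the maximum load. Throughout, $n$ is sufficiently large, $n\le m\le n\log n$, and
$$K=\frac{\log n}{\log\big(\frac{4n}{m}\log n\big)}.$$
For uniform $p$, the maximum load is $\Theta(K)$ with probability $1-o(1)$ (w.h.p.) [13]. Devroye and Los [8] generate the bin cardinalities in this case in optimal $O(K)$ expected time.

Their algorithm relies on all bins being interchangeable, which fails for a hash function with even a slight bias. We call $p$ *$\varepsilon$-uniform* if $|np_i-1|\le\varepsilon$ for all $i$, and we ask how the cost of generation grows with $\varepsilon\in[0,1]$.

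We use the real RAM model of [8], in which arithmetic, comparisons, truncation, $\exp$, $\log$ and uniform random variates have unit cost. The algorithm receives $n$, $m$, $\varepsilon$ and the array $p$. Reading an entry of $p$ has unit cost, and there is no free preprocessing.

The answer is governed by
$$H=\min\{n,\ \varepsilon^4m^2/n\}.$$
We give an exact algorithm with expected time $O(K+H)$. We also prove that every algorithm needs $\Omega(K+H)$ expected time on some $\varepsilon$-uniform input, even if it may err by $0.99$ in total variation. For $m=n$, the $O(\log n/\log\log n)$ bound of [8] therefore extends to $\varepsilon$-uniform bins if and only if
$$\varepsilon=O\Big(\Big(\frac{\log n}{n\log\log n}\Big)^{1/4}\Big).$$
A promise that $p$ is sorted moves this threshold by at most a polylogarithmic factor.

To see where the fourth power comes from, take $m=n$. The deviations $np_i-1$ sum to zero, so their first-order effects on the expected cardinalities cancel. The second-order effect has size $\varepsilon^2n$, and it must be reproduced up to the natural fluctuation $\sqrt n$. Estimating it this accurately takes about $\varepsilon^4n$ entries. The main work is to obtain an *exact* sample at the cost of this estimate.

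Devroye and Los also simulate any Two-Sample process with a constant-time decision function in $O(\sqrt n\log^6n)$ time. We show that this cannot be improved to their $O(K)$ bound when the decision function is a black box: $\Theta(K^2)$ evaluations of it are necessary and sufficient.

**Organization.** Section 2 collects tools and related work. Section 3 gives the algorithm (Theorem 1) and Section 4 the matching lower bound (Theorem 6). Section 5 treats Two-Sample processes (Theorem 7), and Section 6 lists open problems.

## 2. Preliminaries

We write
$$\lambda=m/n,\qquad\gamma=\varepsilon\sqrt\lambda,\qquad\eta=\varepsilon\lambda=\gamma\sqrt\lambda,\qquad y_i=mp_i-\lambda .$$
Thus $H=n\min\{1,\gamma^4\}$, $|y_i|\le\eta$ and $\sum_iy_i=0$. A *coin of bias $u$* shows heads with probability $(1+u)/2$.

**Poisson distribution.** Let $\pi_\nu$ be the mass function of $\mathsf{Poisson}(\nu)$, extended by zero to the negative integers. The loads $(N_i)$ are distributed as independent $\mathsf{Poisson}(\lambda+y_i)$ variables conditioned to sum to $m$. For $\nu\ge1/4$ and integers $x\ge0$, Stirling's formula gives
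$$\pi_\nu(x)=O(\nu^{-1/2}),\qquad\text{and}\qquad\pi_\nu(x)=\Omega(\nu^{-1/2})\ \text{ if }|x-\nu|=O(\sqrt\nu).\tag{1}$$
If $x,\nu=O(\log n)$, a binomial variable with mean $\nu$ and at least $n/2$ trials equals $x$ with probability $(1+o(1))\pi_\nu(x)$.

Let $Y$ be Poisson or binomial with mean at most $C\lambda$. Put $\kappa=4\log n/\lambda\ge4$, so that $\kappa^K=n$ and $K/\lambda=\kappa/(4\log\kappa)\ge\sqrt\kappa/4$. For $x\ge4eCK$, Chernoff's bound gives
$$\Pr[Y\ge x]\le(eC\lambda/x)^x\le\kappa^{-x/2}=n^{-x/(2K)}.\tag{2}$$
Hence, for constant $C$, the maximum of at most $n$ such variables has second moment $O(K^2)$.

**Generators.** Binomial variates take $O(1)$ expected time [7]. By successive binomial draws, the histogram of i.i.d. non-negative integers can be generated in expected time proportional to one plus their maximum, provided successive probabilities can be computed in constant time. Given the bin cardinalities $X$ and $Y$ of two independent uniform allocations to the same bins, those of their union can be generated in $O(|X|\cdot|Y|)$ expected time, where $|\cdot|$ denotes length [8, Corollary 3].

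We generate random permutations *lazily*: the first time a position is inspected, it receives a uniformly random unused element. A Fisher–Yates shuffle that stores only modified cells does this in $O(1)$ expected time. It also gives array access to the unused elements.

**Two-Sample processes.** Given $Q:\mathbb N_0^2\to\{0,1\}$, the process Two-Sample$(Q)$ of [8] starts with empty bins. For each ball it draws two independent uniform bins, with current loads $a$ and $b$. The ball goes to the first bin if $Q(a,b)=0$ and to the second otherwise.

**Related work.** The closest work is [8]. Carayol and Rotondo [5] generate the same statistic for uniform random mappings and surjections. Bringmann and Panagiotou [4] study the cost of sampling an index or a subset from an array of probabilities, and Chewi et al. [6] study sublinear-time sampling of an index under shape constraints. We know of no earlier tight bounds for generating bin cardinalities with non-uniform bins.

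Several of our ingredients have precedents. Rejection sampling on pieces of length $\delta^{-2}$, as in Lemma 3, was used by Braverman and Mao [3] to simulate noisy channels. Lemma 4 exploits the smallness of elementary symmetric polynomials in numbers that sum to zero, as do Han and Niles-Weed [10]; we need a bounded unbiased estimator where they need an inequality. Setting aside part of a sample in order to condition on the total follows the probabilistic divide-and-conquer method of Arratia and DeSalvo [1]. The lower bound adapts the hidden-bits argument for Monte Carlo integration, including its version for monotone functions (see Novak [11]). Finally, $\varepsilon^4m^2/n=\Theta(1)$ is also the threshold for testing uniformity from $m$ samples, where perturbations are likewise made in opposite pairs (Paninski [12]).

## 3. Generating bin cardinalities for nearly uniform bins

**Theorem 1.** *Let $n\le m\le n\log n$ and $0\le\varepsilon\le1$. For every $\varepsilon$-uniform $p$, Algorithm 1 generates the bin cardinalities of $\mathsf{Multinomial}(m;p_1,\dots,p_n)$ exactly, in expected time $O(K+H)$.*

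The algorithm Poissonizes the loads and gives each bin a random *label*, whose distribution does not depend on the bin. Given the label, the load depends on $p_i$ through at most one coin. It then suffices to count heads for each label.

> **Algorithm 1.** Generate-Nearly-Uniform$(n,m,\varepsilon,p)$
>
> The labels, the constants $\gamma_0,\alpha$ and the shift $a$ are those of Lemma 5.
>
> 1. If $\gamma>\gamma_0$, read all of $p$, generate the loads directly and return their cardinalities. If $\gamma<n^{-1/4}$, increase $\varepsilon$ so that $\gamma=n^{-1/4}$.
> 2. Draw the number $r$ of *reserve* bins from $\mathsf{Binomial}(n,\alpha)$ or $\mathsf{Binomial}(n,\alpha/2)$, each with probability $1/2$.
> 3. Generate the label counts of the other $n-r$ bins.
> 4. Count the heads for each *value* label, using Lemma 3 or direct tosses.
> 5. Count the heads for the *linear* label, using Lemma 4.
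> 6. Generate the cardinalities $X$ of these $n-r$ bins, and set $M=m-ra-\sum_jjX_j$.
> 7. Accept with the probability in (8). On rejection, return to Step 2.
> 8. Generate the cardinalities $Y$ of $M$ uniform balls in $r$ bins, and return $(X_j+Y_{j-a})_{j\ge0}$.

We begin with Step 8. The next lemma is essentially the main result of [8]. We include a version of its proof because we also need the case of fewer balls than bins.

**Lemma 2** (cf. [8])**.** *Fix $c>0$. For $cn\le r\le n$ and $0\le M\le m$, the bin cardinalities of $M$ uniform balls in $r$ bins can be generated in $O(K)$ expected time.*

*Proof.* We throw the balls in batches. While $M'\ge64$ balls remain, generate the histogram of $r$ independent $\mathsf{Poisson}((M'-M'^{2/3})/r)$ loads, repeating until their total lies in $[M'-2M'^{2/3},M']$. By Chebyshev's inequality, an attempt succeeds with probability at least $3/4$. Once fewer than $64$ balls remain, each forms its own batch. Since $2M'^{2/3}\le M'^{5/6}$, there are $O(\log\log n)$ batches. Given their sizes, they are independent uniform allocations.

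The first batch costs $O(K)$ by (2). The later batches hold at most $n^{0.7}$ balls in total, so their combined maximum load is at least $j$ with probability at most $r(n^{0.7}/r)^j$. This maximum has bounded second moment, and the same tail bound applies to each Poisson attempt. Generating the later batches and merging them with each other therefore costs $O(\log\log n)=O(K)$. Merging the result with the first batch costs $O(K)$. ∎

The next two lemmas count heads while inspecting few coins. The first applies to any coins of small bias.

**Lemma 3.** *Given $\delta\in(0,1]$ and an array of biases $u_1,\dots,u_N\in[-\delta,\delta]$, the number $S$ of heads in independent tosses of these coins can be generated in $O(1+N\delta^2)$ expected time.*

*Proof.* After cutting the array into at most $1+2N\delta^2$ pieces, we may assume that $N\delta^2\le1$.

Fix $s$ and let $D=2s-N$. Put the coins in random order. Then $\Pr[S=s]$ is $\binom Ns$ times the probability that the first $s$ coins show heads and the others tails. Match $(N-|D|)/2$ heads positions with tails positions, and average over the two orders within each pair. Since
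$$\tfrac12\big[(1+u)(1-v)+(1+v)(1-u)\big]=1-uv,$$
we obtain
$$\Pr[S=s]=\binom Ns2^{-N}\,\mathbf E\Big[\prod_{\text{pairs }\{i,j\}}(1-u_iu_j)\prod_{\text{singles }i}(1+\operatorname{sgn}(D)u_i)\Big].$$
The expectation is over a uniform partition of the coins into $(N-|D|)/2$ pairs and $|D|$ singles.

Consider the following test. Draw such a partition. Independently, let each pair pass with probability $(1-u_iu_j)/(1+\delta^2)$ and each single with probability $(1+\operatorname{sgn}(D)u_i)/(1+\delta)$. Let $\theta(s)$ be the probability that all pass, and define $\tau\in[0,\delta]$ by $e^\tau=(1+\delta)/\sqrt{1+\delta^2}$. Then
$$\Pr[S=s]=(1+\delta^2)^{N/2}\binom Ns2^{-N}e^{\tau|D|}\,\theta(s).\tag{3}$$

A trial proposes $s$ from the equal mixture of the two laws $\mathsf{Binomial}(N,(1\pm\tanh\tau)/2)$, whose mass function is $\binom Ns2^{-N}\cosh(\tau D)/\cosh^N\tau$. With probability $e^{\tau|D|}/(2\cosh(\tau D))$ it runs the test, and it returns $s$ if all pass. Otherwise it returns nothing. By (3), it returns $s$ with probability
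$$\frac{\Pr[S=s]}{2(1+\delta^2)^{N/2}\cosh^N\tau}.$$
The denominator is independent of $s$ and at most $2e$. So repeating until a value is returned is exact, and takes $O(1)$ expected trials.

It remains to run the test quickly. A pair fails with probability at most $2\delta^2/(1+\delta^2)$, and a single with probability at most $2\delta/(1+\delta)$. Mark pairs and singles with these probabilities, and let only marked ones fail, with the appropriate conditional probabilities. The numbers of marks are binomial, and only the marked coins need to be drawn, by sampling without replacement. Under the proposal, $\mathbf E|D|\le N\delta+\sqrt N$. The expected number of marks is thus at most $N\delta^2+2\delta(N\delta+\sqrt N)\le5$. ∎

Far fewer inspections are needed when the sum of the biases is known. This is how the algorithm uses $\sum_ip_i=1$.

**Lemma 4.** *There is a constant $c>0$ with the following property. Suppose we are given $\delta\in(0,1/56]$, an array of biases $u_1,\dots,u_N\in[-\delta,\delta]$, their sum, and an integer $0\le A\le N$. Let $S$ be the number of heads when a uniformly random set of $A$ of these coins is tossed. Then $S$ can be generated in $O(1+Ne^{-c/\delta^2})$ expected time.*

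*Proof.* Assume $A\ge1$, and let $\bar u$ be the average bias. A coin of bias $u_i$ is an equal mixture of coins of bias $2\bar u$ and $2(u_i-\bar u)$. Tosses of the first kind contribute a binomial variable. Those of the second kind form a uniformly random set of size $\mathsf{Binomial}(A,1/2)$. After replacing $\delta$ by $4\delta$, we may therefore assume that $\sum_iu_i=0$ and $\delta\le1/14$.

Let $Z=1/(14\delta)\ge1$ and $\beta=e^{-Z^2/16}$, and write $D=2s-A$. We give three procedures, each of which returns either nothing or a value $s$ in its own range.

**Case A [$|D|\le Z\sqrt N$].** We return each such $s$ with probability $\Pr[S=s]/2$, in $O(1)$ expected time.

Let $i_1,i_2,\dots$ be sampled without replacement, and let $E_\ell=\mathbf E[u_{i_1}\cdots u_{i_\ell}]$. Expanding $\mathbf E[\prod_{j\le s}(1+u_{i_j})\prod_{s<j\le A}(1-u_{i_j})]$ gives
$$\Pr[S=s]=\binom As2^{-A}\Big(1+\sum_{\ell=1}^Ak_\ell E_\ell\Big),\tag{4}$$
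where $k_\ell$ is the coefficient of $w^\ell$ in
$$(1+w)^s(1-w)^{A-s}=(1-w^2)^{(A-|D|)/2}(1+\operatorname{sgn}(D)w)^{|D|}.$$
It can be computed in $O(\ell^2)$ time. Cauchy's estimate on the circle of radius $R=\sqrt{\ell/N}/Z$ gives
$$|k_\ell|\le R^{-\ell}e^{NR^2/2+|D|R}\le\big(e^{3/2}Z\sqrt{N/\ell}\big)^\ell.\tag{5}$$

We claim that in $O(\ell^2)$ expected time we can generate a variable $\widehat E_\ell$ with mean $E_\ell$ and
$$|\widehat E_\ell|\le\big(\delta\sqrt{2\ell/N}\big)^\ell.\tag{6}$$
If $\ell>N/2$, the product $u_{i_1}\cdots u_{i_\ell}$ itself will do. Otherwise, we rewrite this monomial before sampling any index. Suppose it currently involves $j$ distinct indices, one of which has exponent $1$. Given the other indices, the conditional mean of that factor is minus the sum of their biases, divided by $N-j+1$. The expectation is therefore unchanged if we:

- delete that factor;
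- increase a uniformly chosen other exponent by one;
- multiply by $-(j-1)/(N-j+1)$.

If $j=1$, we return $0$ instead. We repeat until no exponent equals $1$, and then sample the indices and evaluate. The total degree remains $\ell$. A step removes at most two exponents equal to $1$, so at least $\ell/2$ steps occur. Each multiplier has absolute value at most $2\ell/N\le1$. This proves (6).

By (5) and (6), $|k_\ell\widehat E_\ell|\le(7Z\delta)^\ell=2^{-\ell}$. Now propose $s\sim\mathsf{Binomial}(A,1/2)$, and return nothing if it is out of range. Otherwise choose $\ell\ge1$ with probability $2^{-\ell}$, and return $s$ with probability
$$\tfrac12\big(1+2^\ell k_\ell\widehat E_\ell\big)\in[0,1],$$
reading $k_\ell\widehat E_\ell$ as $0$ when $\ell>A$. By (4), $s$ is returned with the required probability.

**Case B [$D>Z\sqrt N$].** We return each such $s$ with probability $\Pr[S=s]/\beta$, in $O(N)$ expected time. We may assume $Z<\sqrt N$, since otherwise the range is empty.

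Draw and toss the $A$ coins one at a time, with outcomes $\xi_j=\pm1$. The Doob martingale of $D=\sum_j\xi_j$ is
$$M_j=\sum_{h\le j}\xi_h-f_j\sum_{h\le j}u_{i_h},\qquad f_j=\frac{A-j}{N-j}\ \ (j<A),\qquad f_A=0,$$
and $M_0=0$. Its increment $\Delta_j$ is $\xi_j-f_ju_{i_j}$ minus the conditional mean of this quantity. That mean has absolute value at most $(1-f_j)\delta$, so $|\Delta_j|\le1+\delta\le2$.

Let $t=Z/(8\sqrt N)<1/8$. Run the experiment with the conditional law of each step reweighted by $1+t\Delta_j$. These weights have conditional mean one and lie in $[3/4,5/4]$, so a step takes $O(1)$ expected time by rejection. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/4$, a run with $D>Z\sqrt N$ has likelihood ratio
$$W=\prod_j(1+t\Delta_j)\ge e^{tD-4t^2N}\ge e^{Z^2/16}=1/\beta.$$
On such a run, return its number of heads with probability $1/(\beta W)$. This returns $s$ with probability $\Pr[S=s]/\beta$.

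**Case C [$D<-Z\sqrt N$].** Exchange heads and tails in Case B.

A trial chooses among the three procedures with probabilities in the ratio $2:\beta:\beta$. It returns every $s$ with probability $\Pr[S=s]/(2+2\beta)$, and its expected cost is $O(1+N\beta)$. Repeating until a value is returned proves the lemma. ∎

We now define the labels. Write $\pi=\pi_\lambda$ and $z_x=(x-\lambda)/\sqrt\lambda$, and define the *bulk*
$$\mathcal B=\{x\in\mathbb N_0:\ |z_x|\le\gamma^{-1/2},\ x\le22K\}.$$
Let $P=\pi(\mathcal B)$, let $\bar\pi$ be $\pi$ conditioned on $\mathcal B$, and let $\bar x$ be the mean of $\bar\pi$. The bulk has diameter at most $2\sqrt{\lambda/\gamma}$, so
$$\pi^\pm(x)=\bar\pi(x)\Big(1\pm\frac{x-\bar x}{2}\sqrt{\gamma/\lambda}\Big)$$
are probability distributions. The reserve bins will have the shifted Poisson law
$$\rho(x)=\pi_\mu(x-a),\qquad a=\lfloor\lambda/2\rfloor,\qquad\mu=\lambda-\eta-a.$$
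For a constant $\alpha>0$ and $|y|\le\eta$, put
$$h_y(x)=\pi_{\lambda+y}(x)-\alpha\rho(x)-\mathbf 1_{\{x\in\mathcal B\}}\,\pi(x)\Big(\frac34+\frac{y(x-\bar x)}\lambda\Big),$$
$$w_x=\begin{cases}\pi(x)/2-2\alpha\rho(x)&\text{if }x\in\mathcal B,\\ \pi_{\lambda-\eta}(x)+\pi_{\lambda+\eta}(x)&\text{otherwise.}\end{cases}$$

**Lemma 5.** *There are constants $\gamma_0,C_2>0$ and $\alpha\in(0,1/8]$ such that, for $n^{-1/4}\le\gamma\le\gamma_0$ and $|y|\le\eta$, the following experiment is well defined and produces a $\mathsf{Poisson}(\lambda+y)$ load.*

| Label | Probability | Load |
|---|---|---|
| reserve | $\alpha$ | Draw from $\rho$. |
| linear | $P/4$ | Toss a coin of bias $8y/\sqrt{\gamma\lambda}$. Draw from $\pi^+$ on heads and from $\pi^-$ on tails. |
| value $x$, for $x\ge0$ | $w_x$ | Toss a coin with heads probability $h_y(x)/w_x$. Take $x$ on heads and draw from $\bar\pi$ on tails. |
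| default | the remainder | Draw from $\bar\pi$. |

*For $x\in\mathcal B$, the coin of value label $x$ has absolute bias at most $\delta_x=C_2\gamma^2(1+z_x^2)\le1$. Moreover,*
$$\sum_{x\in\mathcal B}w_x\delta_x^2+\sum_{x\notin\mathcal B}w_x=O(\gamma^4).\tag{7}$$

*Proof.* Let $\nu=\lambda+y$. We take $\gamma_0\le1/4$, so that $\mu\ge\lambda/4$ and $\nu\le2\lambda$. The implied constants below remain valid when $\gamma_0$ is decreased.

*The reserve.* We first show that $\rho\le C_1\pi_\nu$ for an absolute constant $C_1\ge1$. If $a=0$, then $\lambda<2$, and the ratio is $e^{\nu-\mu}(\mu/\nu)^x\le e^{2\eta}\le e$.

Otherwise $a\ge\lambda/4$. In passing from $x-1\ge a$ to $x$, the ratio $\rho/\pi_\nu$ is multiplied by $\mu x/(\nu(x-a))$. It is therefore largest at $\lfloor x^*\rfloor$, where $x^*=\nu a/(\nu-\mu)$. Since $a\le\nu-\mu\le a+2\eta$, we have $0\le\nu-x^*\le2\eta\nu/a=O(\sqrt\lambda)$. By (1), the ratio at $\lfloor x^*\rfloor$ is bounded.

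Set $\alpha=1/(8C_1)$. Then $\alpha\rho\le\pi_\nu/8$ for every admissible $y$. In particular, $\pi(x)/4\le w_x\le\pi(x)/2$ on $\mathcal B$.

*Outside the bulk.* The eighth central moment of $\pi_\nu$ is $O(\lambda^4)$. Markov's inequality and (2) give
$$\pi_\nu(\mathcal B^c)=O(\gamma^4+1/n)=O(\gamma^4).$$
So both $1-P$ and $\sum_{x\notin\mathcal B}w_x$ are $O(\gamma^4)$. If $x\notin\mathcal B$, then $|x-\lambda|\ge\eta$, and hence $\pi_\nu(x)$ is monotone in $\nu\in[\lambda-\eta,\lambda+\eta]$. It follows that $0\le h_y(x)\le w_x$.

*Inside the bulk.* Here $h_y(x)=w_x/2+\pi(x)g$, where
$$g=e^\phi-1-\frac{y(x-\bar x)}\lambda,\qquad\phi=x\log\Big(1+\frac y\lambda\Big)-y=\frac{y(x-\lambda)}\lambda+O\big(\gamma^2(1+|z_x|)\big).$$
We have $|y(x-\lambda)/\lambda|\le\gamma|z_x|\le\sqrt\gamma$, so $e^\phi=1+\phi+O(\gamma^2(1+z_x^2))$. By Cauchy–Schwarz,
$$|\bar x-\lambda|\le\sqrt{\lambda(1-P)}/P=O(\gamma^2\sqrt\lambda).$$
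Hence $g=O(\gamma^2(1+z_x^2))$. The coin has bias $2\pi(x)g/w_x$, whose absolute value is at most $8|g|\le\delta_x$ for a suitable $C_2$. On the bulk, $\delta_x\le2C_2\gamma\le1$ when $\gamma_0$ is small. Since $\sum_x\pi(x)z_x^4=O(1)$, (7) follows.

*The mixture.* The default label has probability at least $1-\frac18-\frac14-\frac12-O(\gamma^4)\ge0$. The reserve label contributes $\alpha\rho(x)$ to the law of the load. The linear label contributes
$$\mathbf 1_{\{x\in\mathcal B\}}\,\pi(x)\Big(\frac14+\frac{y(x-\bar x)}\lambda\Big).$$
Heads on value labels contribute $h_y(x)$, of total mass $1-\alpha-3P/4$. The remaining mass is $P/2$, and it is drawn from $\bar\pi$, contributing $\mathbf 1_{\{x\in\mathcal B\}}\pi(x)/2$. These four terms add up to $\pi_{\lambda+y}(x)$. ∎

*Proof of Theorem 1.* If $\gamma>\gamma_0$, direct generation takes $O(n)=O(H)$ expected time. Increasing $\gamma$ to $n^{-1/4}$ raises $H$ only to $1$. So assume $n^{-1/4}\le\gamma\le\gamma_0$, where $\gamma_0$ is small enough that $8\sqrt{\gamma_0}\le1/56$.

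In the *Poisson model*, each bin $i$ independently performs the experiment of Lemma 5 with $y=y_i$.

**Steps 3–6.** These steps generate the cardinalities of the non-reserve bins in the Poisson model, conditionally on there being $r$ reserve bins.

The label counts are multinomial. We generate them in the order linear, default, $0,1,2,\dots$, until no bins remain. The quantities $P$, $\bar x$ and $\sum_xw_x$ require only sums over $\mathcal B$, and by (2) the largest value label has expectation $O(K)$. Step 3 therefore takes $O(K)$ expected time, including the tabulation of $\pi(x)$, $\rho(x)$ and $w_x$. Afterwards, any required bias can be computed from $p_i$ in $O(1)$ time.

The label probabilities are the same for all bins. We may therefore assign the labels to consecutive blocks of a uniform permutation of the bins, which we generate lazily. In Step 4 we apply Lemma 3, with $\delta=\delta_x$, to the block of each $x\in\mathcal B$. For $x\notin\mathcal B$ we toss all the coins. For every fixed permutation, this gives independent head counts with the correct laws. Block $x$ has expected size at most $2nw_x$, so by (7) the expected cost is $O(K+n\gamma^4)$.

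Now condition on the entire execution so far. It depends on the permutation only through the inspected positions, none of which lies in the linear block. That block is thus a uniformly random subset, of known size, of the unused bins. The sum of $y_i$ over the unused bins is known, because it is minus the sum over the inspected ones. Lemma 4 with $\delta=8\sqrt\gamma$ therefore generates the linear head count with its correct conditional law. Its expected cost is $O(1+ne^{-c/(64\gamma)})=O(n\gamma^4)$.

No later step needs the identities of the bins. Each non-reserve load is now either known or an independent draw from $\pi^+$, $\pi^-$ or $\bar\pi$. Step 6 thus needs three multinomial vectors on $\mathcal B$, and takes $O(K)$ expected time.

**Step 7.** Let $b$ and $b'$ be the mass functions of $\mathsf{Binomial}(n,\alpha)$ and $\mathsf{Binomial}(n,\alpha/2)$. For a small constant $c_0>0$, we accept with probability
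$$c_0\sqrt m\cdot\frac{b(r)}{b(r)+b'(r)}\cdot\pi_{r\mu}(M).\tag{8}$$
This is at most one. Indeed, if $r\ge\alpha n/4$, then $r\mu=\Omega(m)$ and (1) applies. If $r<\alpha n/4$, then
$$\frac{b(r)}{b'(r)}=2^r\Big(\frac{1-\alpha}{1-\alpha/2}\Big)^{n-r}\le e^{-\alpha n/4}.$$

The only part of (8) not computable in constant time is $M!$, and we handle it by the usual squeeze [7]. For $M\ge1$, Stirling's bounds determine $M!$ within a factor $1+O(1/M)$. They leave the comparison with a uniform variate undecided with probability $O(1/M)$, and only then do we compute $M!$ in $O(M)$ time. The expected cost is $O(1)$.

In the Poisson model, given $(r,X)$, the total load equals $m$ with probability $\pi_{r\mu}(M)$. Hence a trial produces and accepts $(r,X)$ with probability
$$\tfrac12c_0\sqrt m\cdot\Pr[\,r\text{ reserve bins, cardinalities }X,\text{ total load }m\,].$$
The accepted pair therefore has the correct conditional law. A trial is accepted with probability $\frac12c_0\sqrt m\,\pi_m(m)=\Omega(1)$, so all trials together take $O(K+H)$ expected time.

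**Step 8.** Given $(r,X)$ and total load $m$, the reserve loads equal $a$ plus i.i.d. Poisson variables conditioned to sum to $M$. These variables form a uniform allocation of $M$ balls, so the output is exact. If $r\ge\alpha n/4$, Lemma 2 performs this step in $O(K)$ expected time. Otherwise we throw the balls individually in $O(m)$ time. This case has probability at most
$$\Pr[\mathsf{Binomial}(n,\alpha)<\alpha n/4]\,/\,\pi_m(m)=e^{-\Omega(n)},$$
so it adds $o(1)$ to the expected time. ∎

## 4. A lower bound for nearly uniform bins

**Theorem 6.** *Let $n\le m\le n\log n$ and $0\le\varepsilon\le1$. Consider an algorithm whose output is within total variation distance $0.99$ of the bin cardinalities for every $\varepsilon$-uniform $p$. On some such $p$, its expected time is $\Omega(K+H)$.*

*If $H$ exceeds a suitable absolute constant, then on some such $p$ it reads $\Omega(H)$ entries in expectation. If accuracy is required only for non-increasing $\varepsilon$-uniform $p$, both statements hold with $H^{1/3}$ in place of $H$.*

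We hide $k$ bits in $p$ so that a single sample reveals a weighted sum of the bits. The sum is revealed more accurately than it can be guessed after reading only half of them.

*Proof.* For uniform $p$, the output has length $\Omega(K)$ with probability at least $0.01-o(1)$. It therefore suffices to prove the bounds on entries read, for large $H$. By decreasing $\varepsilon$, we may assume $\gamma\le1/2$, at the cost of a factor of at most $16$ in $H$. Then $\sqrt{Hm}=n\eta^2/\sqrt\lambda$.

**The statistic.** Let $q=\lceil\lambda\rceil$, and consider the overflow
$$\Phi=\sum_i(N_i-q)_+=\sum_j(j-q)_+X_j.$$
Moving one ball changes $\Phi$ by at most one, so the Efron–Stein inequality [2] gives $\operatorname{Var}\Phi\le m/2$. Hence $|\Phi-\mathbf E\Phi|\le10\sqrt m$ with probability at least $0.995$. The value $\widehat\Phi$ computed from the algorithm's output must therefore satisfy
$$\Pr\big[\,|\widehat\Phi-\mathbf E\Phi|\le10\sqrt m\,\big]\ge0.005.\tag{9}$$

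We have $\mathbf E\Phi=\sum_if(mp_i)$, where $f(v)=\mathbf E(\mathsf{Binomial}(m,v/m)-q)_+$. For $|v-\lambda|\le\sqrt\lambda/2$, (1) and its binomial version give
$$f''(v)=\frac{m-1}m\Pr[\mathsf{Binomial}(m-2,v/m)=q-1]\ge c_1/\sqrt\lambda$$
for a constant $c_1>0$. So $G(y)=f(\lambda+y)+f(\lambda-y)$ satisfies
$$G(y')-G(y)\ge c_1(y'^2-y^2)/\sqrt\lambda\qquad\text{for }0\le y\le y'\le\eta.\tag{10}$$

**The inputs.** Let $k\le n/2$, and form $k$ groups of $2B$ bins, where $B=\lfloor n/(2k)\rfloor\ge n/(4k)$. In group $j$, give $B$ bins the mean load $\lambda+v_j$ and the other $B$ bins the mean load $\lambda-v_j$. Leftover bins have mean load $\lambda$. For $\sigma\in\{0,1\}^k$, set
$$v_j=\eta\sigma_j\quad\text{(general case)},\qquad v_j=\eta\,\frac{k+j-1+\sigma_j}{2k}\quad\text{(sorted case)}.$$
Each choice defines an $\varepsilon$-uniform vector, and every entry depends on at most one bit. In the sorted case $v_1\le\dots\le v_k$ for every $\sigma$, so one fixed ordering of the bins makes all these vectors non-increasing.

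By (10), $\mathbf E\Phi=d_0+\sum_jd_j\sigma_j$, where $d_j\ge d$ for all $j\ge1$, and
$$d=\frac{c_1\sqrt{Hm}}{4k}\quad\text{(general case)},\qquad d=\frac{c_1\sqrt{Hm}}{8k^2}\quad\text{(sorted case)}.$$

**Anti-concentration.** We use the following theorem of Erdős [9]. A sum of $r$ independent fair bits, with weights at least $d$, lies in any given half-open interval of length $d$ with probability at most $\binom r{\lfloor r/2\rfloor}2^{-r}\le r^{-1/2}$.

Choose $\sigma$ uniformly, and condition on the algorithm's randomness and on everything it reads. This fixes $\widehat\Phi$, while the bits of the unread groups remain independent and uniform. If at most $k/2$ entries were read, the event in (9) has conditional probability at most
$$\Big(1+\frac{20\sqrt m}d\Big)\sqrt{\frac2k}.$$
Take $k=\lfloor c_2H\rfloor$ in the general case and $k=\lfloor c_2H^{1/3}\rfloor$ in the sorted case. For a small constant $c_2$ and large $H$, this bound is at most $0.002$. By (9), more than $k/2$ entries are read with probability at least $0.003$. So for some $\sigma$, the expected number of entries read is $\Omega(k)$. ∎

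**Remark 1.** The bounds on entries read hold even with unlimited computation. For $m=n$ we have $\Phi=X_0$, so they already apply to generating the number of empty bins.

**Remark 2.** Since $\varepsilon^4n\le H\le\varepsilon^4n\log^2n$, Theorems 1 and 6 show that polylogarithmic expected time is attainable exactly when $\varepsilon\le n^{-1/4}\operatorname{polylog}(n)$, whether or not $p$ is sorted.

## 5. A lower bound for Two-Sample processes

We now return to uniform samples and treat the decision function $Q$ as the input.

**Theorem 7.** *Let $n\le m\le n\log n$. Consider an algorithm that accesses $Q$ only through evaluations and, for every $Q$, generates the bin cardinalities of Two-Sample$(Q)$ after $m$ balls to within total variation distance $1/3$. It makes $\Omega(K^2)$ expected evaluations when $Q\equiv0$. Conversely, $O(K^2)$ expected evaluations suffice for exact generation, for every $Q$.*

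*Proof.* The load of a bin is at most the number of times it is sampled. By (2), the maximum load thus has second moment $O(K^2)$ for every $Q$. Direct simulation, with evaluations cached, gives the upper bound.

For the lower bound, let $q=\lceil\lambda\rceil$ and $\mathcal A=\{q,\dots,q+\lfloor K/40\rfloor\}$. For $\lambda-1/2\le\nu\le\lambda$ and $j\in\mathcal A$, we have $\nu/j\ge\lambda/(6\log n)\ge\kappa^{-2}$. By (1),
$$\pi_\nu(j)\ge\pi_\nu(q)\,\kappa^{-K/20}=\Omega(\lambda^{-1/2}n^{-0.05}).$$
The function $Q\equiv0$ gives uniform allocation. By the bounded differences inequality [2] and a union bound, this process has w.h.p. at least $2n^{0.9}$ bins of every load in $\mathcal A$, throughout its last $\lfloor n/2\rfloor$ steps.

Fix $a>b$ in $\mathcal A$, and let $Q_{a,b}$ equal $1$ at $(a,b)$ and $0$ elsewhere. Call a step of Two-Sample$(Q_{a,b})$ a *hit* if its sampled loads are $(a,b)$, and let $V$ be the number of hits. Run both processes on the same samples. Their loads can differ only in bins sampled during a hit.

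Consider one of the last $\lfloor n/2\rfloor$ steps. If the above counts hold at that step and fewer than $n^{0.6}$ hits have occurred, then the modified process has at least $n^{0.9}$ bins of each of the loads $a$ and $b$. The step is then a hit with conditional probability at least $n^{-0.2}$. Therefore
$$\Pr[V<n^{0.6}]\le o(1)+\Pr\big[\mathsf{Binomial}(\lfloor n/2\rfloor,n^{-0.2})<n^{0.6}\big]=o(1).$$

The hits are visible in $\Psi=\sum_iN_i^2=\sum_jj^2X_j$. Suppose $t$ balls have been placed and the first sample has load $L_t$, whose conditional mean is $t/n$. The step increases $\Psi$ by $2L_t+1$, less $2(a-b)$ if it is a hit. Summing over the steps,
$$\Psi=\psi+2\sum_{t<m}(L_t-t/n)-2(a-b)V,\qquad\psi=m+\frac{m(m-1)}n.$$
For $Q\equiv0$, the same identity holds without the last term. The middle term is a sum of martingale differences with total variance $O(mK^2)=O(n\log^3n)$. Hence the event $\Psi<\psi-n^{0.6}$ has probability $o(1)$ for $Q\equiv0$ and probability $1-o(1)$ for $Q_{a,b}$, uniformly in $a$ and $b$.

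The algorithm's outputs on these two inputs must thus differ by at least $1/3-o(1)$ in total variation. With the same randomness, its two executions agree until $Q(a,b)$ is evaluated. So on $Q\equiv0$ it evaluates $Q(a,b)$ with probability at least $1/3-o(1)$. Summing over the $\Omega(K^2)$ pairs completes the proof. ∎

## 6. Conclusions

For $n\le m\le n\log n$, we showed that the optimal expected time for generating the bin cardinalities of $\varepsilon$-uniform bins, without preprocessing, is $\Theta(K+\min\{n,\varepsilon^4m^2/n\})$. Exact generation costs only a constant factor more than generation with error $0.99$.

Three questions remain.

1. For sorted probabilities, our bounds are $\Omega(K+H^{1/3})$ and $O(K+H)$. Is the lower bound attainable for every $\varepsilon$?
2. Algorithm 1 uses the known value of $\sum_ip_i$. If the collision probability $\sum_ip_i^2$ is also supplied, does the threshold move from $n^{-1/4}$ to $n^{-1/6}$?
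3. Theorem 7 is tight for evaluations of $Q$, but gives only a lower bound on running time. How many evaluations are needed for much larger $m$, and is direct simulation eventually optimal?
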